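# Anything Goes: A Folk Theorem for Consistent Opponent Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Opponent shaping lets a learning agent account for its influence on another agent's next update. Consistent LOLA (COLA) asks that two such agents model each other correctly, and trains their update functions to minimize a consistency loss. Whether this loss can be made to vanish, and which outcomes result, were left open by Willi et al. (2022). We show that in large classes of games, and at every look-ahead rate, consistency is compatible with essentially any behavior. First, *every* update rule is approximated in probability by smooth update functions with arbitrarily small consistency loss. This holds in every finite stochastic game with tabular or smooth neural policies in which each player's loss depends on the opponent. Second, in these games the loss can be made exactly zero, by solutions that satisfy the consistency equations almost everywhere on the whole parameter space. Third, in scalar games with monotone, asymptotically linear externalities, every update rule is approximated by smooth update functions that are exactly consistent at *every* point. Finally, we derive a folk theorem: the learning trajectory can be prescribed for all but an arbitrarily small fraction of initializations, and in the iterated Prisoner's Dilemma almost every pair of policies can be its limit. In the scalar games we determine the linearly stable outcomes exactly.

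## 1 Introduction

In general-sum games such as the iterated Prisoner's Dilemma (IPD), agents that follow their own gradients often settle on outcomes that both would like to avoid. Learning with Opponent-Learning Awareness (LOLA; Foerster et al., 2018) improves on this by differentiating through the opponent's next step. However, LOLA treats the opponent as a naive learner, so two LOLA agents are both wrong about each other. They can also behave *arrogantly*, leaving stable fixed points (SFPs) of the game for points that are worse for both (Letcher et al., 2019).

Willi et al. (2022) removed the false assumption. They call two update functions *consistent* if each is the shaping response to the other, and their method COLA learns such functions by minimizing the residual of this condition. They found that a game can have two consistent solutions and that these need not preserve SFPs. In experiments, however, COLA gave similar and mostly prosocial results across runs. They left open the existence of solutions in general games, and the general properties of convergence and learning outcomes.

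Behind these questions lies the hope that agents who shape each other *with correct beliefs* will be led to a small set of reasonable outcomes. We prove that correct beliefs alone do not achieve this.

**Contributions.** First, in Section 4.2, we show that the near-minimizers of COLA's loss are dense among all update rules (Theorem 4.3). The result covers finite stochastic games, and games in which one loss is convex and coercive in two or more parameters of the opponent. For stochastic games we also construct global almost-everywhere solutions, which have zero loss and are still dense (Theorem 4.5).

Second, in Section 4.3, we show that the phenomenon does not depend on tolerating errors or exceptional points. In a class of scalar games that includes a continuous Prisoner's Dilemma and Cournot competition, smooth and exactly consistent update functions are dense (Theorem 4.7).

Third, in Section 4.4, we pass from updates to learning. Arbitrary trajectories can be prescribed, including their limits, with the residual small at every step taken (Theorem 4.9). In the scalar games, a single inequality characterizes the linearly stable outcomes (Proposition 4.10).

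Finally, in Section 4.5, we show that some hypothesis on the game is needed: in the Hamiltonian game, the loss does identify the update. Section 5 applies the results to standard games.

## 2 Related work

Several methods modify LOLA. Stable Opponent Shaping restores local convergence to SFPs (Letcher et al., 2019). POLA removes the dependence on the policy parameterization, and its authors note that COLA retains this dependence (Zhao et al., 2022). Levi et al. (2024) explain arrogance as mutual Stackelberg play. The closest results to ours are those of Willi et al. (2022). They show that higher-order LOLA is consistent if it converges together with its derivatives, give two affine solutions in the Tandem game, and prove uniqueness among affine solutions in the Hamiltonian game.

Consistent beliefs about an opponent's reaction have a long history in oligopoly theory (Bresnahan, 1981; Calderone et al., 2023). There, Laitner (1980) showed that rational conjectures support a large set of outputs. This is the closest precedent for our conclusion. It concerns static reaction curves, whereas we treat update functions on the joint parameter space and the dynamics they generate. The form of our density theorems is inspired by the Sonnenschein–Mantel–Debreu theorem on excess demand (Debreu, 1974).

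Our proofs borrow two techniques. The first is to change a gradient by a small, rapidly oscillating perturbation, as in convex integration (Gromov, 1986; Dacorogna & Marcellini, 1999) and the Lusin theorem for gradients (Alberti, 1991). Here the difficulty is to repair one player's equation without breaking the other's. The second is the saturation method of geometric control (Agrachev & Sarychev, 2005), in the form that uses large controls for short times (Glatt-Holtz et al., 2018).

Residual minimization is known to admit unintended solutions in other settings, because of finite sampling (Langer, 2026) or non-viscosity solutions (Jimenez et al., 2026). Our results concern the population loss, so more samples do not remove them.

## 3 Background

### 3.1 Differentiable games

Two players control $x\in\mathbb R^{d_1}$ and $y\in\mathbb R^{d_2}$ and minimize losses $L^1,L^2$. We write $\theta=(x,y)$ and $d=d_1+d_2$. All losses are smooth, meaning $C^\infty$.

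The region of interest is a compact box $\Theta=X\times Y$ with nonempty interior. We write $\Pr$ for the uniform distribution on $\Theta$ and $\|h\|_r=(\mathbb E|h|^r)^{1/r}$. A map is smooth on $\Theta$ if it extends smoothly to $\mathbb R^d$.

A pair of update functions $f=(f_1,f_2)$ generates the trajectory $\theta_{t+1}=F(\theta_t)$, where
$$F=(p,q),\qquad p(\theta)=x+f_1(\theta),\qquad q(\theta)=y+f_2(\theta).$$
We use $f$ and $F$ interchangeably. A fixed point of $F$ is *linearly stable* if the Jacobian of $F$ there has spectral radius less than one.

### 3.2 LOLA and COLA

Fix a look-ahead rate $\alpha>0$. Player 1's shaping response to $f_2$ is $-\alpha\nabla_x[L^1(x,y+f_2)]$, where square brackets indicate that the whole composition is differentiated. LOLA is the response to naive gradient descent, and higher-order LOLA (HOLA) iterates the response.

**Definition 3.1** (Consistency; Willi et al., 2022). The *residual* $R(F)=(R_1,R_2)$ is
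$$R_1=p-x+\alpha\nabla_x[L^1(x,q)],\qquad R_2=q-y+\alpha\nabla_y[L^2(p,y)].\tag{1}$$
The pair is *consistent* on a set if $R=0$ there.

COLA represents $f$ by neural networks and minimizes $\|R_1\|_1+\|R_2\|_1$ or, in its implementation, a squared version. We cover both by controlling $\|R\|_r$ for any finite $r$.

## 4 Method and theory

Throughout this section, $\alpha>0$ is arbitrary. We say that $f$ is *$\varepsilon$-close* to a measurable update rule $g:\Theta\to\mathbb R^d$ if $\Pr(|f-g|>\varepsilon)<\varepsilon$.

### 4.1 Saturating and confining losses

**Definition 4.1.** A game is *interactive* if the sets $\{\nabla_yL^1=0\}$ and $\{\nabla_xL^2=0\}$ have Lebesgue measure zero in $\mathbb R^d$.

The loss $L^1$ is *saturating* if
$$|\nabla_xL^1(x,te)|+(1+t)\,|e\cdot\nabla_yL^1(x,te)|\tag{2}$$
is bounded over $t\ge0$ and $x$ in any compact set, for each signed coordinate vector $e$ of $\mathbb R^{d_2}$.

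It is *confining* if $d_2\ge2$ and, for one choice of sign, $\pm L^1(x,\cdot)$ is convex and coercive for every $x$.

The definitions for $L^2$ exchange the players.

**Proposition 4.2.** *Consider a discounted stochastic game with finitely many states and actions. Let the policies have sigmoid or softmax outputs, and be tabular or computed by networks with tanh, sigmoid or softplus activations. Then both losses are saturating. The game is interactive if and only if each loss depends on the opponent's parameters.*

*Proof.* We have $L^1=\ell(\pi_1(x),\pi_2(y))$, where $\ell$ is analytic near the compact set of policy pairs. So it suffices to bound $t\,\partial_t\pi_2(te)$. Each coordinate of this function is definable in the real exponential field. That field is o-minimal (Wilkie, 1996), so the coordinate has a limit in $[-\infty,\infty]$ as $t\to\infty$. The limit is zero, since otherwise $\pi_2$ would be unbounded. The last claim holds because the losses are analytic, and a nonzero analytic function vanishes only on a null set. ∎

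### 4.2 COLA's loss does not determine the update

**Theorem 4.3.** *Let the game be interactive, with at least one loss saturating or confining. For every measurable update rule $g$, every $r\in[1,\infty)$ and every $\varepsilon>0$, there is a smooth $f$ that is $\varepsilon$-close to $g$ and satisfies $\|R(f)\|_r<\varepsilon$.*

*Proof.* In Appendix A. A small sawtooth perturbation of $p$ moves the error $R_2$ onto thin slabs in the $y$ direction. On the slabs we cancel it by a large change of $q$. The hypothesis on $L^1$ lets us do this with negligible effect on $R_1$. ∎

One-hidden-layer tanh networks are dense in $C^1(\Theta)$ (Hornik, 1991), and the loss is continuous in that topology. Thus $f$ can be taken to be a pair of neural networks, as in COLA.

For the games of Proposition 4.2, interactivity is also necessary. If $L^1$ does not depend on $y$, then $R_1=f_1+\alpha\nabla_xL^1$, and a small loss forces player 1 to be close to a naive learner.

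Next, we show that zero loss is attained.

**Definition 4.4.** A locally integrable pair $f$ on $\mathbb R^d$ is *consistent almost everywhere* if, for almost every $y$, the function $x\mapsto L^1(x,y+f_2(x,y))$ is continuous and has weak gradient $-f_1(\cdot,y)/\alpha$, and likewise with the players exchanged.

A continuous function with a locally integrable weak gradient has classical partial derivatives almost everywhere, and they agree with the weak ones. So $R=0$ almost everywhere, and COLA's loss is zero on every box. The definition does not allow local solutions to be glued along jumps of the differentiated losses.

**Theorem 4.5.** *Let the game be interactive, with both losses saturating. For every measurable update rule $g$ and every $\varepsilon>0$, there is a pair $f$ on $\mathbb R^d$ that is consistent almost everywhere and $\varepsilon$-close to $g$.*

*Proof.* In Appendix B. ∎

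### 4.3 Exact consistency does not determine the update

One might hope to restore the predictive power of consistency by requiring smoothness and $R=0$ at every point. In the following class this does not help.

**Definition 4.6.** Let $d_1=d_2=1$, and let $I\supset X$ and $J\supset Y$ be open intervals, possibly all of $\mathbb R$. The game has *monotone, asymptotically linear externalities* on $I\times J$ if the following holds, together with its counterpart for $L^2$. The derivative $\partial_yL^1$ has no zero on $I\times\mathbb R$, and there is a smooth function $b$ without zeros on $I$ such that
$$\partial_yL^1(x,y)\to b(x),\qquad \partial_xL^1(x,y)/y\to b'(x)\qquad(|y|\to\infty),$$
locally uniformly in $x\in I$.

**Theorem 4.7.** *Let the game be as in Definition 4.6. For every measurable update rule $g$ and every $\varepsilon>0$, there is a smooth $f$ that is consistent at every point of $I\times J$ and $\varepsilon$-close to $g$.*

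*Proof.* In Appendix C. We read $y$ as time, which turns $R=0$ into a control system with one scalar control. This system can be steered close to any state in arbitrarily short time. Hence unrelated solutions on disjoint strips can be approximated by a single global solution. ∎

### 4.4 Learning outcomes

Closeness in probability does not by itself control learning, because trajectories may enter the exceptional set. We now control them for all time. We also keep the residual small along them, so the agents observe no significant error in their models of each other.

**Definition 4.8.** A point is *regular* if $\nabla_yL^1\neq0$ and $\nabla_xL^2\ne0$ there. If $d\ge3$, every regular point is *admissible*. If $d=2$, a regular point is admissible when
$$\Delta:=\frac{\partial_xL^1\;\partial_yL^2}{\partial_yL^1\;\partial_xL^2}<1 .$$

**Theorem 4.9** (Folk theorem). *Let $\gamma_1,\dots,\gamma_T:\Theta\to\operatorname{int}\Theta$ be measurable maps such that all values of $\gamma_T$ are admissible. Put $\gamma_t=\gamma_T$ for $t>T$, and let $\varepsilon>0$ and $r\in[1,\infty)$. There is a smooth $f$ that*

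* *satisfies $\|R(f)\|_r<\varepsilon$, if the game is as in Theorem 4.3, or*
* *is consistent on all of $I\times J$, if the game is as in Theorem 4.7,*

*such that the following hold with probability at least $1-\varepsilon$ over $\theta_0\in\Theta$:*

1. *$|\theta_t-\gamma_t(\theta_0)|<\varepsilon$ for all $t\ge1$;*
2. *$|R(f)(\theta_t)|<\varepsilon$ for all $t\ge0$;*
3. *$\theta_t$ converges to a linearly stable fixed point.*

*If $\gamma_T$ is a constant $\theta^*$, the limit is exactly $\theta^*$.*

*Proof.* In Appendix D. ∎

The restriction on $\Delta$ cannot be weakened.

**Proposition 4.10.** *In a game as in Definition 4.6, a point of $I\times J$ is a linearly stable fixed point of some smooth consistent pair if and only if $\Delta<1$ there.*

*Proof.* In Appendix D. ∎

At an SFP the players' own gradients vanish, so $\Delta=0$. In these games, therefore, consistency does not force arrogance: any SFP inside $\Theta$ can be made to attract nearly all initializations. It does not exclude arrogance either, as Section 5 shows. At a Pareto optimum the gradients of the two losses are linearly dependent, so $\Delta=1$. Thus no Pareto optimum in $I\times J$ is a linearly stable outcome.

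### 4.5 Limits of the theory

**Proposition 4.11.** *Let $L^1=a_1(x)+kxy$ and $L^2=a_2(y)-kxy$, with scalar parameters and $k\neq0$, and let $0\in\Theta$. Any two $C^1$ pairs satisfy*
$$\|f-\hat f\|_2\le\frac{2}{\alpha|k|}\,\|R(f)-R(\hat f)\|_2 .$$

*Proof.* In Appendix E. ∎

These games are interactive, so interactivity alone does not suffice for Theorem 4.3.

The update functions we construct take large values on small sets, and this is unavoidable for density. Suppose that smooth, uniformly bounded $f_n$ converge in probability to a $C^1$ rule $g$, with $\|R(f_n)\|_1\to0$. Passing to the limit in (1) in the sense of distributions shows that $g$ is itself consistent on $\Theta$.

## 5 Examples

**IPD.** Proposition 4.2 applies, $d=10$, and almost every point is admissible. At every look-ahead rate and for $\Theta$ large enough, update functions with arbitrarily small COLA loss can therefore converge to policies arbitrarily close to tit-for-tat. Others converge close to mutual defection, or to one player always cooperating while the other always defects.

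**Matching Pennies, Ultimatum and Chicken.** With the sigmoid policies used by Willi et al. (2022), these games are interactive and saturating. Theorems 4.3, 4.5 and 4.9 apply.

**Continuous Prisoner's Dilemma.** Let $L^1=x^2/2-y$ and $L^2=y^2/2-x$. Definition 4.6 holds on $\mathbb R^2$. The Nash equilibrium is $(0,0)$, and the total loss is least at $(1,1)$. Every order of HOLA equals naive learning, so HOLA converges trivially.

Nevertheless, $\Delta=xy$, so every point with $xy<1$ is the outcome of a smooth, globally consistent pair. This includes near-optimal cooperation at $(0.99,0.99)$ and exploitation at $(10,0)$. It also includes $(-\frac12,-\frac12)$, which is worse than the equilibrium for both players.

**Cournot competition.** Let $L^1=x(x+y-1)$ and $L^2=y(x+y-1)$, with $I=J=(0,\infty)$. On the diagonal, $\Delta=(3x-1)^2/x^2$. The symmetric linearly stable outcomes are exactly those with $\frac14<x<\frac12$, that is, everything strictly between collusion and perfect competition.

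**Hamiltonian and Balduzzi games.** These games (Balduzzi et al., 2018) have the form in Proposition 4.11. In the Hamiltonian game, the affine solution of Willi et al. (2022) is therefore the only $C^1$ solution on any box containing the origin. A small squared loss certifies closeness to it.

## 6 Conclusion and Future Work

We showed that COLA's equations can be solved almost everywhere in interactive finite stochastic games, and that its objective is compatible with essentially every update rule and learning trajectory. In a natural class of scalar games, the same is true of smooth, exact consistency.

These are existence results, and they do not say that training a small network will find our solutions. They show that, in these games, the similar and prosocial outcomes observed for COLA cannot be explained by a small consistency loss alone. An explanation must also involve the architecture or the optimizer.

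It remains open whether Theorem 4.7 extends to several parameters per player. The Tandem game is not covered by any of our hypotheses. A further question is which explicit restriction on update functions selects good outcomes.

## A Proof of Theorem 4.3

For later use, we prove a version that leaves $F$ unchanged on prescribed slabs. Fix a closed set $K\subset\mathbb R^{d_2}$ and put $\Omega=\{\theta\in\operatorname{int}\Theta:y\notin K\}$.

For small $\delta>0$, let $\psi$ be smooth and 1-periodic, with mean one, support in $[0,\delta]+\mathbb Z$, and $0\le\psi\le2/\delta$. The *sawtooth* $S(t)=\int_0^t(\psi-1)$ is periodic and satisfies $|S|\le1$.

**Lemma A.1.** *Let the game be interactive and let $F=(p,q)$ be smooth. Let $e$ be a signed coordinate vector of $\mathbb R^{d_2}$, let $m_0\ge0$ be bounded, measurable and zero outside $\Omega$, and let $\eta>0$. There are a smooth $\tilde F=(\tilde p,\tilde q)$, equal to $F$ for $y\in K$, and a set $W\subset\mathbb R^{d_2}$ of measure less than $\eta$, such that:*

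*(i) $|\tilde p-p|<\eta$ on $\Theta$, and $\tilde q=q$ for $y\notin W$;*

*(ii) $\|R_2(\tilde F)-R_2(F)+m_0e\|_r<\eta$.*

*If $L^1$ is saturating or confining, we can also require*

*(iii) $\|R_1(\tilde F)-R_1(F)\|_r<\eta$.*

*If $L^1$ is saturating, we can further require*

*(iv) $\int_B|\tilde q-q|\le\int_Bm_0+\eta$ for every box $B\subset\Theta$.*

*Proof.* **Preparation.** We may assume that the open set
$$U=\{\theta\in\Omega:\nabla_xL^2(p(\theta),y)\ne0\}$$
has full measure in $\Omega$. To see this, take a smooth $\zeta(y)\geq 0$ with zero set $K$. For almost every $y$, the zero set of $\nabla_xL^2(\cdot,y)$ is null. By Fubini's theorem, $p+\zeta a$ has the required property for almost every $a\in\mathbb R^{d_1}$. Taking $a$ small changes $p$ and both residuals by uniformly small amounts.

Fix a compact subset of $U$, and let $\varphi$ be smooth, supported in that set, and uniformly small. Put $n=\nabla_xL^2(p,y)$. The function $s\mapsto L^2(p+sn,y)$ has derivative $|n|^2>0$ at $s=0$. The implicit function theorem therefore gives a smooth $p_\varphi$ with
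$$L^2(p_\varphi,y)=L^2(p,y)+\varphi,\qquad|p_\varphi-p|\le C|\varphi|.$$
The constant and the required smallness do not depend on the derivatives of $\varphi$. For small $\varphi$, replacing $p$ by $p_\varphi$ leaves $U$ unchanged. For any smooth $\hat q$, (1) gives
$$R_2(p_\varphi,\hat q)-R_2(p,q)=\hat q-q+\alpha\nabla_y\varphi,\tag{3}$$
$$R_1(p_\varphi,\hat q)-R_1(p,q)=p_\varphi-p+\alpha\nabla_x[L^1(x,\hat q)-L^1(x,q)].\tag{4}$$

Fix an integer $N>r$. By approximation in $\|\cdot\|_r$, we may replace $m_0$ by $m=\mu^N$, where $\mu\ge0$ is smooth and compactly supported in $U$.

**The sawtooth.** With $t=e\cdot y/\delta$, set
$$\varphi=\frac\delta\alpha\,m\,S(t),\qquad p^\sharp=p_\varphi,\qquad q^\sharp=q-m\,\psi(t)\,e .$$
Then $p^\sharp-p=O(\delta)$. By (3),
$$R_2(F^\sharp)-R_2(F)=-m\psi e+m(\psi-1)e+\delta S\,\nabla_ym=-me+O(\delta).$$
Let $W_0$ consist of the points $y$ in the projection of $\operatorname{supp}m$ for which $t\in[0,\delta]+\mathbb Z$. It is compact, disjoint from $K$, and of measure $O(\delta)$. We have $q^\sharp=q$ for $y\notin W_0$. Thus $F^\sharp$ satisfies (i) and (ii) for small $\delta$.

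To obtain (iii), we modify $F^\sharp$ near $W_0$. Below, $\omega(y)\in[0,1]$ is a smooth cutoff equal to one on $W_0$. Its support $W$ avoids $K$, and $W\setminus W_0$ can have arbitrarily small measure.

**The saturating case.** Take $W$ of measure $O(\delta)$, and put
$$\tilde p=p^\sharp,\qquad\tilde q=(1-\omega)q-m\psi e.$$
This changes $R_2(F^\sharp)$ by $-\omega q$, whose norm is $O(\delta^{1/r})$. So (i) and (ii) persist.

For $y\in W\setminus W_0$, both $\tilde q$ and its $x$-derivative are bounded independently of $\delta$. For $y\in W_0$ we have $\tilde q=-se$ with $s=m\psi\geq0$, and (2) gives
$$\big|\nabla_x[L^1(x,\tilde q)]\big|\le C+C\,\frac{\psi|\nabla_xm|}{1+s}=C+CN|\nabla_x\mu|\,\psi^{1/N}\,\frac{s^{(N-1)/N}}{1+s}=O(\delta^{-1/N}).$$
By (4), the norm in (iii) is $O(\delta+\delta^{1/r-1/N})$. This tends to zero because $N>r$.

For (iv), write $\psi=1+\delta\,e\cdot\nabla_y[S(t)]$ and integrate by parts. This gives $\int_Bm\psi=\int_Bm+O(\delta)$, uniformly over boxes $B$. Also $\int_\Theta\omega|q|=O(\delta)$.

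**The confining case.** Here we place $\tilde q$ on a level set of $L^1$. We treat the convex case; in the concave case, use the level sets of $-L^1$. Fix a small $\delta$ and a coordinate vector $e'\perp e$. Put $o=(1+\max_\Theta|q^\sharp|)e$, and choose $M$ larger than $L^1(x,v)$ for all $x\in X$ and $|v|\le|o|$.

By convexity and coercivity, every ray starting in the ball $\{|v|\le|o|\}$ meets the set $\{L^1(x,\cdot)=M\}$ exactly once, and does so transversally. This defines two smooth objects:

* for $v\ne o$, the point $\Pi_x(v)$ where the ray from $o$ through $v$ meets the level set;
* numbers $s_-(\theta)<0<s_+(\theta)$ with $L^1(x,q^\sharp+s_\pm e')=M$.

Put $\lambda=s_-/(s_--s_+)\in(0,1)$. The 1-periodic function equal to $s_+$ on $[0,\lambda)$ and to $s_-$ on $[\lambda,1)$ has mean zero. Let $\sigma(\theta,\cdot)$ be its convolution with a mollifier supported in $[-\nu,\nu]$. Then $\sigma$ is jointly smooth, has mean zero, and lies between $s_-$ and $s_+$.

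Let $\chi$ be smooth and compactly supported in $U$, with values in $[0,1]$, and close to $\mathbf 1_{W_0}(y)$ in $\|\cdot\|_r$. With $t'=e'\cdot y/\delta'$, define
$$v=q^\sharp+\sigma(\theta,t')e',\qquad\tilde q=(1-\omega)q^\sharp+\omega\,\Pi_x(v),$$
$$\varphi'=-\frac{\delta'}\alpha\,\chi\int_0^{t'}\sigma(\theta,\tau)\,d\tau,\qquad\tilde p=(p^\sharp)_{\varphi'}.$$
Since $e\cdot v<e\cdot o$, we have $v\ne o$, so $\tilde q$ is smooth. By (3),
$$R_2(\tilde F)-R_2(F^\sharp)=\omega\,(\Pi_x(v)-v)+(\omega-\chi)\,\sigma e'+O(\delta').\tag{5}$$
The constant in the last term depends on $\nu$ and $\chi$, but not on $\omega$. The quantities $\sigma$ and $\Pi_x(v)-v$ are bounded independently of $\nu,\chi,\delta'$ and $\omega$.

Moreover, $\Pi_x(v)=v$ unless $t'$ or $t'-\lambda(\theta)$ is within $\nu$ of an integer. For small $\delta'$, both functions have derivative between $1/(2\delta')$ and $2/\delta'$ in the direction $e'$. So this event has probability $O(\nu)$. Choosing $\nu$ and $\chi$, then $\delta'$, and then $\omega$ makes the norm of (5) arbitrarily small. Since $\tilde p-p^\sharp=O(\delta')$, (i) and (ii) hold.

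It remains to bound the gradient term in (4).

* For $y\notin W$ it vanishes.
* For $y\in W_0$ we have $L^1(x,\tilde q)=M$ for all $x$. The term equals $-\alpha\nabla_x[L^1(x,q)]$ and contributes $O(\delta^{1/r})$, with a constant independent of $M$.
* For $y\in W\setminus W_0$ it is bounded independently of $\omega$, because $\omega$ does not depend on $x$. As $\omega$ is chosen last, this contribution can be made arbitrarily small.

This proves (iii). ∎

The same proof gives a *mirrored* lemma, which corrects $R_1$ using slabs in the $x$ direction. Its parts (i) and (ii) hold for the same $K$. Its parts (iii) and (iv) hold for $K=\emptyset$, under the corresponding hypotheses on $L^2$.

**Lemma A.2.** *Let the game be interactive, with $L^1$ saturating or confining. Given a smooth $F^0$, a measurable $G:\Theta\to\mathbb R^d$ and $\eta>0$, there is a smooth $F$, equal to $F^0$ for $y\in K$, such that*
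$$\|R(F)\mathbf 1_\Omega\|_r<\eta,\qquad\Pr(y\notin K,\ |F-G|>\eta)<\eta .$$

*Proof.* Add to $F^0$ a smooth function compactly supported in $\Omega$, so that the sum approximates $G$ in probability on $\Omega$.

For this map, write $R_1\mathbf 1_\Omega=\sum_em_ee$, where $e$ ranges over the signed coordinate vectors and $m_e=(e\cdot R_1)_+\mathbf 1_\Omega$. Apply parts (i) and (ii) of the mirrored lemma once for each $e$. Now $R_1\mathbf 1_\Omega$ is as small as we wish. The new residual $R_2$ may be large, but it is a fixed bounded function.

Decompose this $R_2\mathbf 1_\Omega$ in the same way, and apply Lemma A.1 (i)–(iii) to each term. This makes $R_2\mathbf 1_\Omega$ small and keeps $R_1\mathbf 1_\Omega$ small. By (i), each of the $2d$ steps changes the map arbitrarily little in probability. ∎

Theorem 4.3 is the case $K=\emptyset$ and $G(\theta)=\theta+g(\theta)$, after renaming the players if necessary. ∎

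## B Proof of Theorem 4.5

Take boxes $\Theta=\Theta_1\subset\Theta_2\subset\cdots$ whose interiors exhaust $\mathbb R^d$. Take a smooth $F_0$ on $\mathbb R^d$ whose update is $\varepsilon/2$-close to $g$, and put $\eta_n=2^{-n}\eta$ for a small $\eta>0$.

Given $F_{n-1}$, decompose $R(F_{n-1})$ on $\Theta_n$ into its $2d$ nonnegative signed components. Their sum is at most $d\,|R(F_{n-1})|$. Remove them one at a time using all four parts of Lemma A.1 or its mirror, with $r=1$ and $K=\emptyset$. Extend the result smoothly to $\mathbb R^d$. With small enough tolerances, we obtain $F_n=(p_n,q_n)$ such that
$$\int_{\Theta_n}|R(F_n)|\le\eta_n,\qquad\int_B|F_n-F_{n-1}|\le d\int_B|R(F_{n-1})|+\eta_n\tag{6}$$
for every box $B\subset\Theta_n$. We also obtain sets $W_n^i\subset\mathbb R^{d_i}$ of measure at most $\eta_n$ such that, on $\Theta_n$,
$$|p_n-p_{n-1}|\le\eta_n\quad(x\notin W^1_n),\qquad|q_n-q_{n-1}|\le\eta_n\quad(y\notin W_n^2).\tag{7}$$

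By (6), for every $k$,
$$\sum_n\int_{\Theta_k}\big(|F_n-F_{n-1}|+|R(F_n)|\big)<\infty.\tag{8}$$
Define $p=\lim p_n$ and $q=\lim q_n$ where the respective limits exist, and as zero elsewhere. By (8), the limits exist almost everywhere and are locally integrable.

By the Borel–Cantelli lemma, almost every $y$ lies in only finitely many $W_n^2$. For such $y$, (7) shows that $q_n(\cdot,y)$ converges locally uniformly. Hence $L^1(\cdot,q_n(\cdot,y))$ converges locally uniformly to $L^1(\cdot,q(\cdot,y))$, which is therefore continuous.

By (8) and Fubini's theorem, for almost every $y$ the gradients
$$\alpha\nabla_x[L^1(x,q_n)]=x-p_n+R_1(F_n)$$
converge to $x-p$ in mean on compact sets of $x$. So the weak gradient of the limit is $(x-p)/\alpha=-f_1/\alpha$. The argument for player 2 is symmetric.

Finally, (7) gives $|F-F_0|\le2\eta$ on $\Theta$ outside a set of measure $O(\eta)$. For small $\eta$, $f$ is $\varepsilon$-close to $g$. ∎

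## C Proof of Theorem 4.7

By Definition 4.6, $L^1(x,\cdot)$ and $L^2(\cdot,y)$ are diffeomorphisms of $\mathbb R$ for $x\in I$ and $y\in J$. Call their inverses $Q(x,\cdot)$ and $P(\cdot,y)$. They are jointly smooth, and globally Lipschitz in the inverted variable, locally uniformly in the other variable.

With $\beta=1/b$, implicit differentiation gives
$$Q(x,u)/u\to\beta(x),\qquad\partial_uQ(x,u)\to\beta(x),\qquad\partial_xQ(x,u)/u\to\beta'(x)\tag{9}$$
as $|u|\to\infty$, locally uniformly in $x$. Likewise $P(w,y)/w\to\kappa(y)$ locally uniformly, for a smooth $\kappa$ without zeros.

In the unknowns $u=L^1(x,q)$ and $w=L^2(p,y)$, consistency reads
$$\alpha\,\partial_xu=x-P(w,y),\qquad\alpha\,\partial_yw=y-Q(x,u).$$
Fix $x_0\in I$ and put $c(y)=u(x_0,y)$. The first equation says that $u=c+\Lambda(y,w)$, where
$$\Lambda(y,w)(x)=\frac1\alpha\int_{x_0}^x\big(s-P(w(s),y)\big)\,ds .$$
The second becomes an ordinary differential equation for the function $w=w(\cdot,y)$:
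$$\frac{dw}{dy}=V(y,w,c):=\frac1\alpha\Big(y-Q\big(\cdot\,,\,c+\Lambda(y,w)\big)\Big).\tag{10}$$
We call $y$ the time, $w$ the state and $c$ the control.

**Lemma C.1.** *For every $(x_0,y_0)\in I\times J$, arbitrary smooth data $p(\cdot,y_0)$ on $I$ and $q(x_0,\cdot)$ on $J$ extend to a unique smooth consistent pair on $I\times J$.*

*Proof.* The data are equivalent to an initial state and a smooth control. Let $X'\subset I$ be a compact interval containing $x_0$. For each $k$, $V$ is a smooth vector field on $C^k(X')$ that is Lipschitz on bounded sets.

For $k=0$ it is globally Lipschitz in $w$, locally uniformly in time. So there is a unique solution on all of $J$. For $k\ge1$, the $C^k$ norm of $V$ is bounded in terms of the $C^{k-1}$ norm of $w$, because $\Lambda$ gains a derivative. By induction, the solution exists on $J$ in every $C^k(X')$, and it is smooth in $y$ by (10). Uniqueness lets us exhaust $I$ by such intervals. ∎

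From now on, $x_0\in X$ and the state space is $C^1(X)$. The same argument solves (10) for piecewise smooth controls. By Gronwall's inequality, on compact time intervals the solution depends continuously on the initial time and state. Among uniformly bounded controls, it also depends continuously on the control in the norm $\int|c|$.

**Lemma C.2.** *For all $w,h\in C^1(X)$, $y\in J$ and $\varepsilon>0$, some piecewise constant control steers the state $w$ at time $y$ to within $\varepsilon$ of $w+h$, in time less than $\varepsilon$. The same holds backward in time.*

*Proof.* Let $H$ be the set of $h$ for which the forward statement holds for all $w$, $y$ and $\varepsilon$. It is closed and contains zero. By concatenating controls, it is closed under addition. We claim that, for a constant $C$,
$$\text{if }\ \mathbb Rh\subset H\ \text{ and }\ k=C+\int_{x_0}^xh\ \text{ has no zero on }X,\ \text{ then }\ \mathbb R\,\beta k\subset H.\tag{11}$$

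Fix $w$, $y$ and $\rho\ne0$. Put
$$\tau=\frac{\alpha^2\rho}{\kappa(y)\lambda},\qquad c_\lambda=-\frac{\lambda\kappa(y)C}{\alpha},$$
and let $|\lambda|\to\infty$ with the sign that makes $\tau>0$. The following limits are uniform over $z$ in bounded subsets of $C^1(X)$ and over times $y'=y+O(1/|\lambda|)$.

We have $P(\lambda h+z,y')/\lambda\to\kappa(y)h$ uniformly on $X$. Therefore $u_\lambda=c_\lambda+\Lambda(y',\lambda h+z)$ satisfies
$$u_\lambda/\lambda\to-\kappa(y)k/\alpha\quad\text{in }C^1(X).$$
Since $k$ has no zero, $\min_X|u_\lambda|\to\infty$. The three limits in (9) now give $Q(\cdot,u_\lambda)/\lambda\to-\kappa(y)\beta k/\alpha$ in $C^1(X)$. Hence
$$\tau\,V(y',\lambda h+z,c_\lambda)\to\rho\,\beta k\quad\text{in }C^1(X).\tag{12}$$

We steer in three phases.

1. Since $\lambda h\in H$, we can move from $w$ to $w+\lambda h$ with time and error below $1/|\lambda|$.
2. We apply the constant control $c_\lambda$ for time $\tau$, writing the state as $\lambda h+z$. While $z$ stays in the $C^1$ ball of radius $\|w\|+\|\rho\beta k\|+1$, its velocity is $(\rho\beta k+o(1))/\tau$ by (12). So for large $|\lambda|$ it stays in that ball, and it ends at $w+\rho\beta k+o(1)$.
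3. Since $-\lambda h\in H$, we can subtract $\lambda h$ with time and error below $1/|\lambda|$.

The total time and error tend to zero, which proves (11).

Taking $h=0$ and $C=1$ gives $\mathbb R\beta\subset H$. For general $h$ with $\mathbb Rh\subset H$, take $C$ large in (11) and subtract a multiple of $\beta$. This gives $\mathbb R\,\beta\int_{x_0}^xh\subset H$.

Put $\Phi=\int_{x_0}^x\beta$. By induction, $H$ contains $\beta$ times every polynomial in $\Phi$. Since $\beta$ has no zero, $\Phi$ is a diffeomorphism onto its image. By the Weierstrass theorem, these functions are dense in $C^1(X)$. Thus $H=C^1(X)$.

Reversing time replaces $V$ by $-V$, which is compensated by changing the sign of $\lambda$. ∎

**Lemma C.3.** *Let $Y_1,\dots,Y_n\subset J$ be disjoint compact intervals, let $F_1,\dots,F_n$ be smooth consistent pairs on $I\times J$, and let $\eta>0$. There is a smooth consistent $F$ on $I\times J$ that is within $\eta$ of $F_j$ in $C^1(X\times Y_j)$ for all $j$, and equals $F_1$ on $X\times Y_1$.*

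*Proof.* Let $w_j$ and $c_j$ be the state and control of $F_j$. Start from $w_1$ at a time in $Y_1$, and use $c_1$ on a neighborhood of $Y_1$.

Moving forward, let $Y_j$ be the next interval, and pick a time $y$ in the gap before it. By Lemma C.2, we can steer arbitrarily close to $w_j(\cdot,y)$ in arbitrarily short time. We then use $c_j$ until after the end of $Y_j$. By continuous dependence, the state on $Y_j$ is as close as we wish to $w_j$ in $C^1(X)$. Repeat this for the later intervals, and backward in time for the earlier ones.

The resulting control has finitely many jumps, all inside the gaps. Smoothing them on very short intervals changes the state arbitrarily little. Lemma C.1 then gives a smooth consistent pair on $I\times J$, equal to $F_1$ for $y\in Y_1$.

On $Y_j$ the control is exactly $c_j$. So (10) and $u=c+\Lambda(y,w)$ show that $u$, $w$ and their first partial derivatives are close to those of $F_j$. The same follows for $p=P(w,y)$ and $q=Q(x,u)$. ∎

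**Lemma C.4.** *In Lemma C.3, let $K=\bigcup_jY_j$ (possibly empty) and let $G:\Theta\to\mathbb R^2$ be measurable. We can additionally require $\Pr(y\notin K,\ |F-G|>\eta)<\eta$.*

*Proof.* By approximation in probability, assume that $G=(p^G,q^G)$ is smooth on $\mathbb R^2$. Fix $y_0\in Y$. Using the sawtooth of Appendix A, define the following functions of $x$:
$$v=L^1(x,q^G(x,y_0)),\qquad m=p^G(x,y_0)-x+\alpha v',\qquad u_0=v+\frac\delta\alpha\,m\,S(x/\delta).$$
Let $F^{y_0}$ be the consistent pair with data $p(x,y_0)=x-\alpha u_0'(x)$ and constant control $u_0(x_0)$. Then $u(\cdot,y_0)=u_0$. On $X\times\{y_0\}$ we therefore have
$$q=Q(x,u_0)=q^G+O(\delta),\qquad p=p^G-m\,\psi(x/\delta)+O(\delta).$$

For small $\delta$, it follows that $|F^{y_0}-G|<\eta/2$ at $y=y_0$ on a compact subset of $X$ of relative measure greater than $1-\eta/2$. By continuity, this remains true for all $y$ in an open interval around $y_0$.

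Finitely many of these intervals cover $Y$. So we can choose finitely many disjoint compact intervals in $Y\setminus K$, each contained in one of them, that cover $Y\setminus K$ up to measure $\eta|Y|/2$. Add these intervals and their solutions to the list in Lemma C.3, and apply it with tolerance $\eta/2$. ∎

Theorem 4.7 is the case $K=\emptyset$. ∎

## D Proofs of Theorem 4.9 and Proposition 4.10

Call a transition from $z=(x,y)$ to $z'=(p,q)$ *regular* if the vectors $a=\nabla_xL^2(p,y)$ and $b=\nabla_yL^1(x,q)$ are nonzero.

**Lemma D.1.** *For every regular transition there is a smooth map $F_z$ with $F_z(z)=z'$ and $R(F_z)(z)=0$. If $z'=z$ is admissible, $z$ can be made linearly stable. In a game as in Definition 4.6, with $z\in I\times J$, the map can be chosen consistent on $I\times J$.*

*Proof.* Write the Jacobian at $z$ as $\mathcal J=\begin{pmatrix}A&B\\E&D\end{pmatrix}$. By (1), the residual vanishes at $z$ exactly when
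$$E^\top b=\frac{x-p}\alpha-\nabla_xL^1(x,q),\qquad B^\top a=\frac{y-q}\alpha-\nabla_yL^2(p,y).\tag{13}$$
These equations are solvable, and they leave $A$ and $D$ free. An affine map proves the first claim.

In the setting of Definition 4.6, Lemma C.1 with affine data of slopes $A$ and $D$ gives a consistent pair with the required value at $z$. Its remaining Jacobian entries are determined by (13).

It remains to choose a stable $\mathcal J$ when $z'=z$. In that case (13) reads $E^\top b=-\xi_1$ and $B^\top a=-\xi_2$, where $\xi_1=\nabla_xL^1(z)$ and $\xi_2=\nabla_yL^2(z)$.

*The case $d=2$.* Here $BE=\Delta$. If $0\le\Delta<1$, take $A=D=0$, which gives eigenvalues $\pm\sqrt\Delta$. If $\Delta<0$, take $A=-D=\sqrt{-\Delta}$, which makes the trace and determinant zero.

*The case $d\ge3$.* By symmetry, assume $d_1\ge2$. Take $D=0$, $E=-\hat b\xi_1^\top$ and $B=-\hat a\xi_2^\top$, where $\hat b\cdot b=\hat a\cdot a=1$. Then (13) holds, and for $\lambda\neq0$,
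$$\det(\lambda-\mathcal J)=\lambda^{d_2}\det(\lambda-A-BE/\lambda),\qquad BE=(\xi_2\cdot\hat b)\,\hat a\,\xi_1^\top .$$
If $\xi_1$ is not a multiple of $a$, choose $\hat a\perp\xi_1$ and $A=0$. Then $BE$ is nilpotent, and so is $\mathcal J$.

Otherwise choose $\hat a=a/|a|^2$, so that $BE=k\,vv^\top$ for a unit vector $v$ and a scalar $k$. Pick a unit vector $v'\perp v$ and set $A=v v'^\top-k\,v'v^\top$. On the span of $v$ and $v'$, the last determinant is
$$\det\begin{pmatrix}\lambda-k/\lambda&-1\\k&\lambda\end{pmatrix}=\lambda^2 .$$
Both $A$ and $BE$ vanish on the orthogonal complement, so $\mathcal J$ is again nilpotent. ∎

**Proof of Proposition 4.10.** Sufficiency is Lemma D.1. Conversely, (13) forces $BE=\Delta$ at any fixed point of a consistent pair. If $\Delta\ge1$, the eigenvalues of $\mathcal J$ are real and differ by $\sqrt{(A-D)^2+4\Delta}\ge2$. They cannot both lie in $(-1,1)$. ∎

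**Proof of Theorem 4.9.** In the setting of Theorem 4.3, name the players so that $L^1$ is saturating or confining.

*Finitely many paths.* Partition $\Theta$ into finitely many nonempty measurable sets $\Gamma_j$, on each of which every $\gamma_t$ varies by less than $\varepsilon/4$. For $1\le t\le T$, let $z_{j,t}$ be a value of $\gamma_t$ on $\Gamma_j$.

Perturb these points slightly so that their $y$-components are distinct and all transitions $z_{j,t}\to z_{j,t+1}$ are regular. This excludes only a null set of choices. Admissibility is an open condition, so the points $z_{j,T}$ remain admissible. All points remain interior to $\Theta$, and $|z_{j,t}-\gamma_t|<\varepsilon/2$ on $\Gamma_j$.

For $t<T$, call $z_{j,t+1}$ the successor of $z_{j,t}$. Let $z_{j,T}$ be *terminal*, meaning its own successor.

If $\gamma_T\equiv\theta^*$, we instead add $\theta^*$ as the only terminal point and make it the successor of every $z_{j,T}$. We choose the perturbation so that all $y$-components are still distinct. The new transitions are regular, because $\theta^*$ is regular and the $z_{j,T}$ are arbitrarily close to it.

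*Trapping neighborhoods.* For each of these points $z$, with successor $z'$, take $F_z$ from Lemma D.1. In the setting of Theorem 4.3, also fix a smooth $F^0$ equal to $F_z$ near each $z$.

Let $K$ be a union of small disjoint closed balls centered at the $y$-components of the points, with $\Pr(y\in K)<\varepsilon/2$. In the setting of Theorem 4.3, take them so small that $\|R(F^0)\mathbf 1_{y\in K}\|_r<\varepsilon/2$.

Choose compact neighborhoods $N_z\subset\Theta\cap(X\times K)$ within distance $\varepsilon/2$ of $z$. Require that $|R(F_z)|<\varepsilon$ on $N_z$, that $F^0=F_z$ near $N_z$ where applicable, and that
$$F_z(N_z)\subset\operatorname{int}N_{z'}.\tag{14}$$
For terminal $z$, take a small ball in a norm for which the Jacobian of $F_z$ has operator norm less than one throughout the ball. For the other points, work backward along the paths by continuity. Both (14) and the contraction property survive small $C^1$ perturbations.

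*The update functions.* Let $G=z_{j,1}$ on $\Gamma_j$, and let $\eta>0$ be small. Obtain $F$ from Lemma A.2 in the setting of Theorem 4.3, and from Lemma C.4 in the setting of Theorem 4.7. In the second case, if there is a single target $\theta^*$, list its interval first.

In the first case, $\|R(F)\|_r<\varepsilon/2+\eta$ and $F=F_z$ on each $N_z$. In the second, $R(F)=0$ and $F$ is within $\eta$ of $F_z$ in $C^1(N_z)$. So for small $\eta$, $F$ satisfies (14), contracts the terminal neighborhoods, and has $|R(F)|<\varepsilon$ on every $N_z$.

Take $\eta$ so small that each $N_{z_{j,1}}$ contains the closed $\eta$-ball around $z_{j,1}$. By Markov's inequality, outside an event of probability at most $\varepsilon/2+\eta+(\eta/\varepsilon)^r<\varepsilon$, we have
$$|R(F)(\theta_0)|<\varepsilon,\qquad\theta_1\in N_{z_{j,1}},$$
where $j$ is the index with $\theta_0\in\Gamma_j$.

The trajectory then passes through the successive neighborhoods and remains in the terminal one. This proves claims 1 and 2. The contraction mapping theorem gives claim 3. If the target is a single point $\theta^*$, then $F(\theta^*)=\theta^*$, so that point is the limit. ∎

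## E Proof of Proposition 4.11

Put $h=f-\hat f$ and $\varrho=R(f)-R(\hat f)$. By (1),
$$\varrho_1=h_1+\alpha k\,\partial_x(xh_2),\qquad\varrho_2=h_2-\alpha k\,\partial_y(yh_1).$$
We have $h_2\,\partial_x(xh_2)=\frac12h_2^2+\frac12\partial_x(xh_2^2)$, and the analogous identity in $y$. Therefore
$$\varrho_1h_2-\varrho_2h_1=\frac{\alpha k}2\Big(|h|^2+\partial_x(xh_2^2)+\partial_y(yh_1^2)\Big).$$
Since $0\in X$ and $0\in Y$, the two derivative terms have nonnegative integrals over $\Theta$. The Cauchy–Schwarz inequality gives $\frac{\alpha|k|}2\|h\|_2^2\le\|\varrho\|_2\|h\|_2$, which is the claim. ∎
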